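\documentclass[conference,a4paper,twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\QED}{\hfill$\Box$}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\PG}{\mathcal{P}_\Gamma}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title{A Short Proof of the Epsilon-Capacity Formula for Mixed Memoryless Channels with Finite Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yagi and Nomura found a single-letter formula for the $\varepsilon$-capacity of a mixture of at most countably many stationary memoryless channels with a finite input alphabet and a general output alphabet. This paper gives a short, self-contained proof of their formula for every $\varepsilon\in[0,1)$. In the converse part, the type of each codeword is rounded up to a member of one finite set of input distributions, which does not depend on the code length. The Chebyshev inequality then completes the argument, without counting types, taking limits of input distributions, or using any continuity of mutual information. Small changes extend the proof to cost constraints and, when the $\sigma$-field of the output alphabet is countably generated, to arbitrary mixing measures.
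\end{abstract}

\section{Introduction}

The \emph{$\varepsilon$-capacity} of a channel measures how fast one can communicate when a decoding error probability $\varepsilon\in[0,1)$ is tolerated. For a discrete memoryless channel it does not depend on $\varepsilon$, by the strong converse of Wolfowitz \cite{Wolfowitz57}. A \emph{mixed memoryless channel} behaves differently. Here one memoryless component is drawn at random and used for the whole block, so a code may give up on some components in return for a higher rate.

The formula of Verd\'u and Han \cite{VerduHan94} applies to such channels, but it is not of single-letter form. Ahlswede \cite{Ahlswede68} found a single-letter expression for $\varepsilon=0$. For $\varepsilon>0$, Winkelbauer studied regular decomposable channels \cite{Winkelbauer71} and finite mixtures of discrete memoryless channels \cite{Winkelbauer72,Winkelbauer85}. Yagi and Nomura \cite{YN14} determined the $\varepsilon$-capacity of countable mixtures with a finite input alphabet and a general output alphabet. Their converse adapts the meta converse bound \cite{PPV10} to mixtures and averages output distributions over all types. It then removes a vanishing slack in $\varepsilon$ by means of the equicontinuity of mutual information and Dini's theorem.

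The closest later proof that we know is due to Yagi, Han and Nomura \cite{YHN16}, who treat arbitrary mixing measures with finite input and output alphabets. They also average over all types, and then pass to a convergent subsequence of codeword types. The mixture is related to its components by decomposition lemmas, a step that can be shortened \cite[Remark 7]{YHN16}. Han and Yagi \cite{HY26} have recently considered multiple-access channels. Their outer bound for $\varepsilon>0$ lets each component have its own input distribution, and so it does not give the converse needed here.

This paper proves the theorem of \cite{YN14} in full by a more direct argument. The proofs in \cite{YN14,YHN16} compare a codeword with its own type. There are more and more types as the code length grows, so both proofs must control a limit of input distributions. We compare the codeword with a distribution that \emph{dominates} its type up to a factor $1+\gamma$. A fixed finite set of distributions dominates all types of all lengths, and domination bounds the mean and the variance of the information density term by term. No limit of input distributions remains to be taken. The proof occupies Sects.~\ref{sec:bounds} and~\ref{sec:proof} and uses no previous coding theorem. The appendices adapt it to cost constraints, and to arbitrary mixing measures with a countably generated output space.

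The other ingredients are classical. The use of the Chebyshev inequality for a strong converse goes back to Wolfowitz (see \cite{Wolfowitz57,Wolfowitz78}), and adding several auxiliary output measures is an idea of Hayashi \cite{Hayashi09}. Related finite approximations were used for channel matrices by Blackwell, Breiman and Thomasian \cite{BBT59} and for output distributions by Tomamichel and Tan \cite{TT13}. Our direct part is threshold decoding \cite{Feinstein54,Shannon57}, as applied to mixtures by Han \cite{Han03}, and we claim no new idea for it.

\section{Preliminaries}

\subsection{Codes and $\varepsilon$-Capacity}

Let $\cX$ be a finite set and $\cY$ any measurable space. We write $\PX$ for the set of distributions on $\cX$. The \emph{type} $T\in\PX$ of $\vect{x}\in\cX^n$ lists the relative frequencies of its letters. Logarithms are natural. Let $\vect{W}=\{W^n\}_{n\ge1}$ be a sequence of channels from $\cX^n$ to $\cY^n$.

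\begin{definition}
An $(n,M_n,\varepsilon_n)$ \emph{code} consists of codewords $\vect{x}_1,\dots,\vect{x}_{M_n}\in\cX^n$ and disjoint measurable decoding sets $D_1,\dots,D_{M_n}\subseteq\cY^n$ with
\begin{align}
1-\varepsilon_n=\frac{1}{M_n}\sum_{m=1}^{M_n}W^n(D_m|\vect{x}_m).
\end{align}
A rate $R\ge0$ is \emph{$\varepsilon$-achievable} if some sequence of such codes has
\begin{align}
\limsup_{n\to\infty}\varepsilon_n\le\varepsilon,\qquad
\liminf_{n\to\infty}\frac1n\log M_n\ge R.
\end{align}
The \emph{$\varepsilon$-capacity} $C(\varepsilon|\vect{W})$ is the supremum of these rates.
\QED
\end{definition}

\subsection{Mixed Memoryless Channel}

Let $\{W_\ell\}_{\ell\in\Omega}$ be at most countably many channels from $\cX$ to $\cY$, with weights $w_\ell>0$ that sum to one. The \emph{mixed memoryless channel} is
\begin{align}
W^n(\cdot|\vect{x})=\sum_{\ell\in\Omega}w_\ell W_\ell^n(\cdot|\vect{x}),
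\label{eq:mixed}
\end{align}
where $W_\ell^n(\cdot|\vect{x})$ is the product of the measures $W_\ell(\cdot|x_i)$.

Fix $P\in\PX$, and let the letter $x$ range over the support of $P$. The output distribution $PW_\ell:=\sum_xP(x)W_\ell(\cdot|x)$ dominates each $W_\ell(\cdot|x)$. Let $f_\ell(x,\cdot)\ge0$ be the corresponding density; its dependence on $P$ is left implicit. After setting these densities equal to one on a null set, we have
\begin{align}
\sum_xP(x)f_\ell(x,y)=1\qquad\text{for every }y\in\cY.
\label{eq:norm}
\end{align}
The product $f_\ell^n(\vect{x},\vect{y}):=\prod_{i}f_\ell(x_i,y_i)$ is the density of $W_\ell^n(\cdot|\vect{x})$ with respect to the product measure $(PW_\ell)^{\times n}$.

Write $f:=f_\ell(x,Y)$, and let $\E_x$ be the expectation for $Y\sim W_\ell(\cdot|x)$. Then $0<f\le1/P(x)$ almost surely by \eqref{eq:norm}, and $\E_x[1/f]=PW_\ell\{f>0\}\le1$. The inequalities $z\ge1-e^{-z}$ and $z^2\le e^z+e^{-z}-2$, applied to $z=\log f$, give
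\begin{align}
\E_x[\log f]\ge0,\qquad \E_x[(\log f)^2]\le\frac{1}{P(x)}.
\label{eq:moments}
\end{align}
A bound of the second kind also appears in \cite[Remark 3.1.1]{Han03}. The mutual information is
\begin{align}
I(P,W_\ell):=\sum_xP(x)\E_x[\log f]\in[0,\log|\cX|].
\end{align}

\section{Main Theorems}

\subsection{Mixed Memoryless Channels}

The total weight of the components whose mutual information is at most $R$ is
\begin{align}
F_w(R|P):=\sum_{\ell\in\Omega}w_\ell\,\vect{1}\{I(P,W_\ell)\le R\}.
\end{align}

\begin{theorem}[Yagi and Nomura \cite{YN14}]\label{th:main}
Let $\vect{W}$ be the channel \eqref{eq:mixed}, with $\cX$ finite, $\cY$ arbitrary and $\Omega$ at most countable. For every $\varepsilon\in[0,1)$,
\begin{align}
C(\varepsilon|\vect{W})=\sup_{P\in\PX}\sup\{R\in\mathbb{R}\mid F_w(R|P)\le\varepsilon\}.
\label{eq:main}
\end{align}
\end{theorem}
(Proof)~~See Sect.~\ref{sec:proof}.\QED

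\begin{remark}
The formula also holds for the maximum error probability. Indeed, for $n\ge2$, the best $\lceil M_n/n\rceil$ codewords of a code each have error probability at most $\varepsilon_n/(1-1/n)$.
\QED
\end{remark}

\subsection{$\varepsilon$-Capacity under Cost Constraint}

Given $c:\cX\to\mathbb{R}$ and $\Gamma\in\mathbb{R}$, let
\begin{align}
\PG:=\Big\{P\in\PX\,\Big|\,\sum_xP(x)c(x)\le\Gamma\Big\}.
\end{align}
Define $C(\varepsilon,\Gamma|\vect{W})$ as before, allowing only codewords whose types lie in $\PG$. Such codewords exist if and only if $\Gamma\ge\min_xc(x)$.

\begin{theorem}[Yagi and Nomura \cite{YN14}]\label{th:cost}
Under the assumptions of Theorem~\ref{th:main}, for every $\Gamma\ge\min_xc(x)$,
\begin{align}
C(\varepsilon,\Gamma|\vect{W})=\sup_{P\in\PG}\sup\{R\in\mathbb{R}\mid F_w(R|P)\le\varepsilon\}.
\label{eq:cost}
\end{align}
\end{theorem}
(Proof)~~See Appendix~\ref{app:cost}.\QED

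\subsection{General Mixture}

Let $(\Theta,w)$ be a probability space, and let $\{W_\theta\}_{\theta\in\Theta}$ be channels such that $W_\theta(B|x)$ is measurable in $\theta$ for each $x$ and each measurable $B\subseteq\cY$. Put $W^n:=\int W_\theta^n\,dw(\theta)$ and $F_w(R|P):=w\{\theta\mid I(P,W_\theta)\le R\}$.

\begin{theorem}\label{th:general}
Suppose that $\cX$ is finite and the $\sigma$-field of $\cY$ is countably generated. Then \eqref{eq:main} and \eqref{eq:cost} hold for this channel, for all $\varepsilon\in[0,1)$ and $\Gamma\ge\min_xc(x)$.
\end{theorem}
(Proof)~~See Appendix~\ref{app:general}.\QED

For finite $\cY$ this is \cite[Theorem 1]{YHN16}. That paper has $I(P,W_\theta)<R$ in the definition of $F_w$, which gives the same supremum over $R$.

\section{Error Bounds}\label{sec:bounds}

We begin with the rounding step. Inequalities between distributions are understood letter by letter.

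\begin{lemma}[Rounding Up]\label{lem:round}
For each $\gamma>0$ there is a finite set $\cN\subseteq\PX$ such that every $T\in\PX$ satisfies $T\le(1+\gamma)P$ for some $P\in\cN$.
\end{lemma}
(Proof)~~Fix an integer $k\ge|\cX|/\gamma$. Given $T$, put $P(x):=\lceil kT(x)\rceil/K$, where $K:=\sum_x\lceil kT(x)\rceil$. Since $K\le k+|\cX|\le k(1+\gamma)$, we have $T\le(K/k)P\le(1+\gamma)P$. The numerators lie in $\{0,\dots,k\}$, so only finitely many $P$ occur.\QED

The next lemma is Wolfowitz's estimate, with a dominating distribution in place of the type.

\begin{lemma}\label{lem:conv}
Let $\gamma>0$, and let $\vect{x}\in\cX^n$ have type $T\le(1+\gamma)P$. If $I(P,W_\ell)\le r$, then every measurable $D\subseteq\cY^n$ satisfies
\begin{align}
W_\ell^n(D|\vect{x})\le e^{ns}(PW_\ell)^{\times n}(D)+\frac{A}{n},
\label{eq:conv}
\end{align}
where $s:=(1+\gamma)r+\gamma$ and $A:=(1+\gamma)|\cX|/\gamma^2$.
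\end{lemma}
(Proof)~~Every letter of $\vect{x}$ lies in the support of $P$. For $Y^n\sim W_\ell^n(\cdot|\vect{x})$, the variable $Z:=\log f_\ell^n(\vect{x},Y^n)$ is a sum of independent terms. Both parts of \eqref{eq:moments} combine with $T\le(1+\gamma)P$ to bound its mean and variance:
\begin{align*}
\E[Z]&=n\sum_xT(x)\E_x[\log f]\le n(1+\gamma)r,\\
\V[Z]&\le n\sum_x\frac{T(x)}{P(x)}\le n(1+\gamma)|\cX|.
\end{align*}
By the Chebyshev inequality, $\Pr\{Z>ns\}\le A/n$. Outside this event the density $f_\ell^n$ is at most $e^{ns}$, which gives \eqref{eq:conv}.\QED

For achievability we use the usual threshold bound \cite{Feinstein54,Shannon57} in the following form.

\begin{lemma}\label{lem:direct}
Let $Y^n$ be the output of $W^n$ for a random input $X^n$. Let $g\ge0$ be measurable, with $\E[g(X^n,\vect{y})]\le1$ for every $\vect{y}\in\cY^n$. For each $M_n$ there is an $(n,M_n,\varepsilon_n)$ code with codewords in the support of $X^n$ and
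\begin{align}
\varepsilon_n\le\Pr\{g(X^n,Y^n)\le nM_n\}+\frac1n.
\label{eq:direct}
\end{align}
\end{lemma}
(Proof)~~Take independent copies of $X^n$ as codewords. Decode $\vect{y}$ as $m$ if $m$ is the only index with $g(\vect{x}_m,\vect{y})>nM_n$. The first term in \eqref{eq:direct} is the probability that the transmitted codeword fails this test. Any other codeword is independent of the output, so by the Markov inequality it passes with probability at most $1/(nM_n)$. Thus \eqref{eq:direct} holds on average, and hence for some code.\QED

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Let $C^*$ denote the right-hand side of \eqref{eq:main}. Since $\varepsilon<1$, we have $0\le C^*\le\log|\cX|$.

\subsection{Converse Part}

We show that $C(\varepsilon|\vect{W})\le C^*$. Fix $r>C^*$ and $\gamma>0$, and take $\cN$, $s$ and $A$ from Lemmas~\ref{lem:round} and~\ref{lem:conv}. By the choice of $r$, every $P$ has $F_w(r|P)>\varepsilon$. As $\cN$ is finite,
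\begin{align}
\varepsilon':=\min_{P\in\cN}F_w(r|P)>\varepsilon.
\label{eq:gap}
\end{align}
Define a measure of total mass $|\cN|$ on $\cY^n$ by
\begin{align}
Q_n:=\sum_{P\in\cN}\sum_{\ell\in\Omega}w_\ell\,(PW_\ell)^{\times n}.
\end{align}

Consider any $(n,M_n,\varepsilon_n)$ code. For a codeword $\vect{x}_m$ of type $T$, choose $P\in\cN$ with $T\le(1+\gamma)P$. Apply Lemma~\ref{lem:conv} to the components with $I(P,W_\ell)\le r$. The remaining components have total weight at most $1-\varepsilon'$, so
\begin{align}
W^n(D_m|\vect{x}_m)\le1-\varepsilon'+e^{ns}Q_n(D_m)+\frac An.
\label{eq:word}
\end{align}
The sets $D_m$ are disjoint, and averaging over $m$ yields
\begin{align}
\varepsilon_n\ge\varepsilon'-\frac{|\cN|e^{ns}}{M_n}-\frac An.
\label{eq:final}
\end{align}
None of $\varepsilon'$, $\cN$, $s$ and $A$ depends on $n$. If $\liminf_n\frac1n\log M_n>s$, then \eqref{eq:final} forces $\liminf_n\varepsilon_n\ge\varepsilon'>\varepsilon$. Hence $C(\varepsilon|\vect{W})\le s=(1+\gamma)r+\gamma$. Now let $\gamma\downarrow0$ and $r\downarrow C^*$.\QED

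\subsection{Direct Part}

We show that $C(\varepsilon|\vect{W})\ge C^*$. Rate zero is achieved by a single codeword. It therefore suffices to achieve each $R>0$ that satisfies $F_w(R|P)\le\varepsilon$ for some $P$.

Apply Lemma~\ref{lem:direct} with $X^n\sim P^{\times n}$, $M_n:=\lceil e^{nR}\rceil$ and
\begin{align}
g:=\sum_{\ell\in\Omega}w_\ell f_\ell^n.
\end{align}
This $g$ is admissible by \eqref{eq:norm}. Let $Y_\ell^n$ be the output of $W_\ell^n$. Since $g\ge w_\ell f_\ell^n$, we obtain codes with $\varepsilon_n\le\frac1n+\sum_\ell w_\ell\,p_{\ell,n}$, where
\begin{align}
p_{\ell,n}:=\Pr\Big\{\frac1n\log f_\ell^n(X^n,Y_\ell^n)\le\frac1n\log\frac{nM_n}{w_\ell}\Big\}.
\label{eq:p}
\end{align}
For fixed $\ell$, the threshold in \eqref{eq:p} tends to $R$. The random variable tends to $I(P,W_\ell)$ in probability, by the law of large numbers. So $p_{\ell,n}\to0$ whenever $I(P,W_\ell)>R$, and dominated convergence gives
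\begin{align}
\limsup_{n\to\infty}\varepsilon_n\le F_w(R|P)\le\varepsilon.
\end{align}
This completes the proof of Theorem~\ref{th:main}.\QED

\appendices

\section{Proof of Theorem \ref{th:cost}}\label{app:cost}

\subsection{Converse Part}

All codeword types now lie in $\PG$. The argument of Sect.~\ref{sec:proof} applies as it stands once we have a finite set $\cN\subseteq\PG$ that dominates each $T\in\PG$ as in Lemma~\ref{lem:round}.

The set $\PG$ is nonempty and convex. By averaging finitely many of its members, we find $P_0\in\PG$ whose support contains the support of every member. Let $p$ be the smallest positive value of $P_0$. Since $\PG$ is bounded, it has a finite subset $\cN_0$ such that each $T\in\PG$ is within $\gamma p$ of some $T'\in\cN_0$ at every letter. Then $T\le T'+\gamma P_0$, because $T$ vanishes wherever $P_0$ does. Thus we may take
\begin{align}
\cN:=\Big\{\frac{T'+\gamma P_0}{1+\gamma}\,\Big|\,T'\in\cN_0\Big\}\subseteq\PG.
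\end{align}

\subsection{Direct Part}

Rate zero is achieved by repeating a letter of least cost. Let $R>0$ and $P\in\PG$ satisfy $F_w(R|P)\le\varepsilon$. Under $P^{\times n}$, the cost constraint holds with probability at least $1/3$ for all large $n$. This follows from the central limit theorem, and it is trivial if $c(X)$ has zero variance.

Let $X^n$ have the law $P^{\times n}$ conditioned on the constraint. This law is at most $3P^{\times n}$, so Lemma~\ref{lem:direct} applies with $g/3$ in place of $g$. The term for component $\ell$ is at most one. It is also at most three times the probability \eqref{eq:p}, computed for the i.i.d.\ input with $3nM_n$ in place of $nM_n$. It therefore still tends to zero when $I(P,W_\ell)>R$, and again $\limsup_n\varepsilon_n\le\varepsilon$.\QED

\section{Proof of Theorem \ref{th:general}}\label{app:general}

Fix $P$. We first replace the densities $f_\theta$ by a countable family that serves all components, using the classical approximation of mutual information by finite partitions \cite{Pinsker64}.

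Let $\Pi_k$ be the partition of $\cY$ generated by the first $k$ sets of a countable generating family. Consider the functions $V(x|y)/P(x)$ in which $V(\cdot|y)$ is a distribution on the support of $P$ with positive rational values, and depends on $y$ only through its cell in some $\Pi_k$. List them as $h_1,h_2,\dots$. Each satisfies the normalization \eqref{eq:norm}. We claim that, for $X\sim P$ and every $\theta$,
\begin{align}
\sup_j\E[\log h_j(X,Y_\theta)]=I(P,W_\theta).
\label{eq:sup}
\end{align}
For fixed $k$, the supremum of $\E[\log V(X|Y_\theta)]$ is $-H(X|\Pi_k(Y_\theta))$. Indeed, the posterior distribution on each cell is optimal, and positive rational distributions approximate it. As $k\to\infty$, these posteriors converge almost surely to $\Pr\{X=x|Y_\theta\}$ by the martingale convergence theorem. Bounded convergence gives $H(X|\Pi_k(Y_\theta))\downarrow H(X|Y_\theta)$, which proves \eqref{eq:sup}.

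Each expectation in \eqref{eq:sup} is a finite linear combination of values $W_\theta(B|x)$. Hence $I(P,W_\theta)$ is measurable in $\theta$, and $F_w$ is well defined.

\subsection{Converse Part}

Lemma~\ref{lem:conv} holds for each $\theta$ separately, and both sides of \eqref{eq:conv} are measurable in $\theta$. Replacing the sums over $\ell$ by integrals gives \eqref{eq:word} and \eqref{eq:final}, and the conclusion follows as before.

\subsection{Direct Part}

Use Lemma~\ref{lem:direct} with $X^n\sim P^{\times n}$, $M_n:=\lceil e^{nR}\rceil$ and
\begin{align}
g(\vect{x},\vect{y}):=\sum_{j\ge1}2^{-j}\prod_{i=1}^nh_j(x_i,y_i).
\end{align}
If $I(P,W_\theta)>R$, then \eqref{eq:sup} provides a $j$ with $\E[\log h_j(X,Y_\theta)]>R$. The law of large numbers for this $h_j$ shows that $\Pr\{g(X^n,Y_\theta^n)\le nM_n\}\to0$. Dominated convergence with respect to $w$ gives $\limsup_n\varepsilon_n\le F_w(R|P)$. This proves \eqref{eq:main}, and the two changes made in Appendix~\ref{app:cost} give \eqref{eq:cost}.\QED

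\end{document}
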